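\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\BA}{\bm{A}}
\newcommand{\BB}{\bm{B}}
\newcommand{\BI}{\bm{I}}
\newcommand{\BL}{\bm{L}}
\newcommand{\BM}{\bm{M}}
\newcommand{\BQ}{\bm{Q}}
\newcommand{\BR}{\bm{R}}
\newcommand{\BU}{\bm{U}}
\newcommand{\BV}{\bm{V}}
\newcommand{\BZ}{\bm{Z}}
\newcommand{\BDelta}{\bm{\Delta}}
\newcommand{\Us}{\bm{U}_{\star}}
\newcommand{\Vs}{\bm{V}_{\star}}
\newcommand{\Xs}{\bm{X}_{\star}}
\newcommand{\Sig}{\bm{\Sigma}_{\star}}
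\newcommand{\sig}{\sigma^{\star}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bo}{\bm{o}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\fro}{{\mathrm{F}}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Hankel Structured Newton-like Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hankel Structured Newton-Like Descent (HSNLD), due to Cai, Huang, Lu and You, recovers a low-rank Hankel matrix from partial observations that contain sparse outliers. Their main theorem says that, near the ground truth, an iteration with step size $\eta$ contracts the error by the factor $1-0.6\eta$, whatever the condition number $\kappa$. We give a short and self-contained proof. An iteration is written as the step one would take with complete and clean data, plus a single error term. This term is bounded by an $\ell_1$ inequality for hard thresholding and one scalar martingale estimate, with no restricted isometry property. The proof also lowers the number of samples per iteration from $\cO(c_s^2\mu^2r^2\kappa^4\log n)$ to $\cO(c_s\mu r\kappa^2\log n)$. The accompanying guarantees are proved as well, with corrections to their hypotheses that we justify by examples.
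\end{abstract}

\section{Introduction}
Low-rank Hankel matrices model sums of a few exponentials, and they arise for this reason in spectroscopy, array processing and system identification. For $n=n_1+n_2-1\ge2$, the Hankel matrix generated by $\bx\in\CC^n$ is
\[
\cH\bx=[x_{i+j-1}]_{i,j}\in\CC^{n_1\times n_2}.
\]
Let $\varsigma_a$ be the length of its $a$-th antidiagonal, and put $\cW=\mathrm{diag}(\varsigma_a^{-1/2})$ and $\cG=\cH\cW$. Then $\cG$ is an isometry. In robust Hankel recovery, the unknown is a rank-$r$ matrix $\Xs=\cG\bz_\star$. The data are some of the entries of $\bm f=\bz_\star+\bs_\star$, where $\bs_\star$ is a sparse vector of outliers of arbitrary size.

Cai, Huang, Lu and You \cite{CHLY} introduced HSNLD for this problem. Their main theorem \cite[Theorem~3]{CHLY} gives local linear convergence under partial observation, at a rate that does not depend on the condition number of $\Xs$. The purpose of this paper is to prove that theorem by a short argument that starts from the definitions.

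\subsection{Assumptions}
We work in the model of \cite{CHLY}.

\begin{assumption}[Sampling]\label{amp:sampling}
The indices in $\Omega=\{a_j\}_{j=1}^m$ are independent and uniform on $\{1,\dots,n\}$, and the observation rate is $p=m/n\le1$. We observe $\Pi_\Omega\bm f$, where $\Pi_\Omega\bv=\sum_{j=1}^m v_{a_j}\be_{a_j}$.
\end{assumption}

\begin{assumption}[Incoherence]\label{amp:incoherence}
The compact SVD $\Xs=\Us\Sig\Vs^*$ satisfies
\[
\max\{\|\Us\|_{2,\infty},\|\Vs\|_{2,\infty}\}\le\sqrt{c_s\mu r/n},\qquad c_s=\max\{n/n_1,n/n_2\}.
\]
\end{assumption}

\begin{assumption}[Sparsity]\label{amp:sparsity}
$\|\Pi_\Omega\bs_\star\|_0\le\alpha m$.
\end{assumption}

\emph{Full observation} means that Assumption~\ref{amp:sampling} is replaced by $\Pi_\Omega=\cI$ and $m=n$. The bound $p\le1$ is tacit in \cite{CHLY}; without some such bound, Assumption~\ref{amp:sparsity} would allow every entry to be corrupted. The outliers may depend on $\Omega$. Each probability statement below provides an event on which the conclusion holds whenever the sparsity conditions do.

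\subsection{Notation}
For a matrix, $\|\cdot\|_2$, $\|\cdot\|_\fro$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, the Frobenius norm and the largest Euclidean norm of a row. For a pair, $\|(\BA,\BB)\|_\fro^2=\|\BA\|_\fro^2+\|\BB\|_\fro^2$. The nonzero singular values of $\Xs$ are $\sig_1\ge\dots\ge\sig_r$, and $\kappa=\sig_1/\sig_r$. The $\be_a$ are the standard basis vectors, $\cI$ is the identity map, and $\bu_S$ is the restriction of $\bu$ to $S$.

The operator $\Gamma_q$ keeps $q$ entries of largest modulus, with ties broken arbitrarily, and sets the others to zero. We write $\|\bu\|_{(q)}=\|\Gamma_q\bu\|_1=\max_{|S|\le q}\|\bu_S\|_1$. This is a seminorm, and it is at most each of $\|\bu\|_1$, $\sqrt q\|\bu\|_2$ and $q\|\bu\|_\infty$.

\subsection{Related work and contributions}
Robust Hankel recovery has been treated by convex relaxation \cite{ChenChi}, alternating projections \cite{ZhangWang} and factored gradient descent \cite{HSGD}. HSNLD adds to the last of these the preconditioner and the projection of Tong, Ma and Chi \cite{TMC}. Its guarantee has since been applied to dynamical sampling \cite{Dyn}.

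The analysis in \cite{CHLY} follows \cite{TMC} and takes twelve lemmas and two claims. It expands the square of the new error and estimates the resulting inner products one at a time. This requires a restricted isometry property on the tangent space, a uniform bound for sampled antidiagonals from \cite{CWW18}, and a Bernstein bound for bilinear forms. Xu, Li and Lin \cite{XLL} streamlined \cite{TMC} through curvature and smoothness conditions, for unstructured deterministic completion without outliers and with $\eta\le0.145$. Related preconditioned methods have been analyzed for Hankel tensor completion \cite{LZWC} and, through an equivalence with manifold methods, for Hankel matrix completion \cite{Jacobi}. We know of no other proof of the theorem of \cite{CHLY}.

Several of our ingredients are known. The distance and Lemmas~\ref{lem:align} and~\ref{lem:proj} are from \cite{TMC}, as is the use of the alignment identity to obtain contraction. Lemma~\ref{lem:trim} is the usual exchange argument for hard thresholding (see, e.g., \cite{Foucart}), carried out in $\ell_1$. The martingale in Lemma~\ref{lem:sample} is Yurinskii's \cite{Yurinskii}. Applying a vector Bernstein bound to fresh samples is familiar from \cite{Gross}, and treating a gradient step as a robust mean estimation problem is familiar from \cite{PSBR,LLC}. Inequality \eqref{eq:hankel} and the sampling bound for the initialization are standard in Hankel completion \cite{ChenChi,CWW19}. We prove all of these in the form needed.

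The contributions are as follows.
\begin{enumerate}[(i)]
\item We prove \cite[Theorem~3]{CHLY} from four elementary lemmas. Missing data and outliers affect an iteration only through one linear map $\cT$, and the columns of $\cT$ are short. One estimate therefore replaces the three probabilistic tools above, and no cross terms arise.
\item The conclusion is the same and the hypotheses are weaker. The factor $(c_s\mu r\kappa^2)^2$ in the sample size becomes $c_s\mu r\kappa^2$. The step size may be as large as $3/4$ instead of $0.6$, and the thresholding parameter $\gamma_k$ may equal $1$.
\item We also prove the other guarantees of \cite{CHLY}. These need three corrections, none of which affects the main theorem. They concern the step size under full observation, repeated samples in the initialization, and a hypothesis omitted from the corollaries. Section~\ref{sec:examples} gives an example for each.
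\end{enumerate}

\section{The HSNLD method}
The method has a step size $\eta$, thresholding parameters $\gamma_k$ and a radius $C$. It maintains factors $\BL_k\in\CC^{n_1\times r}$ and $\BR_k\in\CC^{n_2\times r}$.

\medskip
\noindent\textbf{Iterative updates on $\bs$.}
Put $\bz_{k+1}=\cG^*(\BL_k\BR_k^*)$ and $q_k=\lfloor\gamma_k\alpha m\rfloor$. The outliers are estimated by $\bs_{k+1}=\Gamma_{q_k}\Pi_\Omega(\bm f-\bz_{k+1})$, which leaves the residual
\begin{equation}\label{eq:g}
\bg_k=\frac1p\big(\Pi_\Omega(\bz_{k+1}-\bm f)+\bs_{k+1}\big)=\frac1p(\cI-\Gamma_{q_k})\Pi_\Omega(\bz_{k+1}-\bm f).
\end{equation}

\begin{remark}
The gradient in \cite{CHLY} is printed with $\Pi_\Omega\bs_{k+1}$ in place of $\bs_{k+1}$, and the proof of Lemma~11 there identifies the two. They differ only at repeated indices, where \eqref{eq:g} must be meant: otherwise a detected outlier that was drawn twice would stay in the residual with its sign reversed.
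\end{remark}

\noindent\textbf{Iterative updates on $\BL$ and $\BR$.}
With $\bm E_k=\cG\bg_k+(\cI-\cG\cG^*)(\BL_k\BR_k^*)$, the update is
\begin{equation}\label{eq:update}
(\BL_{k+1},\BR_{k+1})=\cP_C\big(\BL_k-\eta\bm E_k\BR_k(\BR_k^*\BR_k)^{-1},\ \BR_k-\eta\bm E_k^*\BL_k(\BL_k^*\BL_k)^{-1}\big).
\end{equation}
Here $\cP_C(\BL,\BR)=(\bm\Lambda_1\BL,\bm\Lambda_2\BR)$, where $\bm\Lambda_1$ and $\bm\Lambda_2$ are diagonal with entries
\[
\min\{1,\,C/\|(\BL\BR^*)_{i,:}\|_2\}\qquad\text{and}\qquad\min\{1,\,C/\|(\BR\BL^*)_{j,:}\|_2\}.
\]

\noindent\textbf{Initialization.}
Let $\BU_0\bm\Sigma_0\BV_0^*$ be a top-$r$ SVD of
\begin{equation}\label{eq:init}
\BM_0=\frac1p\cH(\cI-\Gamma_{\lfloor\alpha m\rfloor})\cW\Pi_\Omega\bm f,
\end{equation}
and set $(\BL_0,\BR_0)=\cP_C(\BU_0\bm\Sigma_0^{1/2},\BV_0\bm\Sigma_0^{1/2})$.

\section{Theoretical results}
The statements in this section are numbered as in \cite{CHLY}. Given $(\BL,\BR)$ and $\BQ\in\mathrm{GL}(r,\CC)$, define
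\begin{equation}\label{eq:coords}
\BU=\BL\BQ\Sig^{-1/2},\quad \BV=\BR\BQ^{-*}\Sig^{-1/2},\quad \BA=(\BU-\Us)\Sig,\quad \BB=(\BV-\Vs)\Sig.
\end{equation}
The distance to the ground truth used in \cite{CHLY,TMC} is $\dist(\BL,\BR)=\inf_{\BQ}\|(\BA,\BB)\|_\fro$. We write $d_k=\dist(\BL_k,\BR_k)$ and
\[
\cE(\delta,C)=\big\{(\BL,\BR):\ \dist(\BL,\BR)\le\delta,\ \ \|\BL\BR^*\|_{2,\infty}\le C,\ \ \|\BR\BL^*\|_{2,\infty}\le C\big\}.
\]
Throughout, for a constant $c>1$,
\[
C=c\sqrt{c_s\mu r/n}\,\sig_1\qquad\text{and}\qquad N=c^2c_s\mu r\kappa^2 .
\]
We display the dependence on $c$, which \cite{CHLY} absorbs into its constants. Numerical constants have not been optimized.

\begin{proposition}\label{prop:dist}
If $d_k\le\varepsilon_0\sig_r$ with $\varepsilon_0\in(0,1)$, then $\|\BL_k\BR_k^*-\Xs\|_\fro\le\sqrt2(1+\varepsilon_0/2)d_k$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:proofdist}.
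\end{proof}

Let $w$ be the largest multiplicity of an index in the sample used in \eqref{eq:init}.

\begin{theorem}\label{thm:init}
Let $\varepsilon_0\in(0,1)$ and $c\ge1+\varepsilon_0$. Let Assumptions~\ref{amp:sampling}--\ref{amp:sparsity} hold with
\[
m\ge12000\,\varepsilon_0^{-2}c_s\mu r^2\kappa^2\log n\qquad\text{and}\qquad w\alpha\le\frac{\varepsilon_0}{50c_s\mu r^{1.5}\kappa}.
\]
Then $(\BL_0,\BR_0)\in\cE(\varepsilon_0\sig_r,C)$ with probability at least $1-2n^{-2}$. Under full observation the conclusion always holds, with $w=1$ and no condition on $m$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofinit}.
\end{proof}

The factor $w$ is absent from \cite{CHLY}, but it cannot simply be dropped (Section~\ref{sec:examples}). It is small, since $\PP(w\ge h)\le np^h/h!$ by a union bound. It can be replaced by $1$ if repeated draws are kept as separate observations (Remark~\ref{rem:separate}).

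\subsection{Full observation}

\begin{theorem}\label{thm:full}
Let $c\ge1.01$, $\gamma_k\in[1,2]$ and $\eta\in(0,3/4]$. Let Assumptions~\ref{amp:incoherence} and~\ref{amp:sparsity} hold with $\alpha\le10^{-6}/N$. Under full observation, every $(\BL_k,\BR_k)\in\cE(0.01\sig_r,C)$ satisfies
\begin{equation}\label{eq:contract}
d_{k+1}\le(1-0.6\eta)d_k\qquad\text{and}\qquad(\BL_{k+1},\BR_{k+1})\in\cE(0.01\sig_r,C).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:prooflocal}.
\end{proof}

The range stated in \cite{CHLY} is $\eta\in(0,1]$, but \eqref{eq:contract} is false for $\eta>10/13\approx0.77$ (Section~\ref{sec:examples}). Induction on $k$ and Proposition~\ref{prop:dist} give the next result.

\begin{corollary}[Recovery under full observation]\label{cor:full}
Assume full observation and the hypotheses of Theorem~\ref{thm:init}, with $\varepsilon_0=0.01$, and of Theorem~\ref{thm:full}. Then for every $K\ge0$,
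\begin{equation}\label{eq:recovery}
\|\BL_K\BR_K^*-\Xs\|_\fro\le0.02(1-0.6\eta)^K\sig_r .
\end{equation}
\end{corollary}

\subsection{Partial observation}
We come to the main theorem.

\begin{theorem}\label{thm:main}
Let $c\ge1.01$, $\gamma_k\in[1,2]$ and $\eta\in(0,3/4]$. Let Assumptions~\ref{amp:sampling}--\ref{amp:sparsity} hold with
\[
m\ge4\cdot10^6N\log n\qquad\text{and}\qquad\alpha\le10^{-6}/N .
\]
Then for each fixed $(\BL_k,\BR_k)\in\cE(0.01\sig_r,C)$, the conclusion \eqref{eq:contract} holds with probability at least $1-n^{-2}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:prooflocal}.
\end{proof}

Since $c_s\mu\ge1$, the condition $m\gtrsim c_s^2\mu^2r^2\kappa^4\log n$ of \cite{CHLY} implies the one above, and also that of Theorem~\ref{thm:init} for $\varepsilon_0=0.01$. In particular, Theorem~\ref{thm:main} contains \cite[Theorem~3]{CHLY}. As in that paper, we now draw a fresh sample for each iteration. Conditioning on the earlier samples and taking a union bound gives the following.

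\begin{corollary}[Recovery under partial observation]\label{cor:partial}
Let the initialization and the iterations use independent samples. Assume the hypotheses of Theorem~\ref{thm:init}, with $\varepsilon_0=0.01$, for the initialization, and those of Theorem~\ref{thm:main} for each iteration. Then \eqref{eq:recovery} holds with probability at least $1-(K+2)n^{-2}$.
\end{corollary}

\begin{remark}
Accuracy $\varepsilon$ is thus reached after $K=\cO(\eta^{-1}\log(\sig_r/\varepsilon))$ iterations, with probability $1-\cO(n^{-1})$ if $K\le n$. The corollaries in \cite{CHLY} are also deduced from the initialization theorem, but they omit its condition on $\alpha$. Up to a constant, that condition follows from $\alpha\lesssim1/N$ when $\kappa\gtrsim w\sqrt r$. In general, \eqref{eq:recovery} fails without it.
\end{remark}

\section{Examples}\label{sec:examples}
These examples justify the three corrections. The proofs do not depend on them.

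\medskip
\noindent\textbf{Step size.}
Take full observation, $r=1$, $\alpha=0$ and $(\BL_k,\BR_k)=(1+t)\sqrt{\sig_1}(\Us,\Vs)$ with small real $t$. Then $d_k=\sqrt2|t|\sig_1$ and the projection is inactive. The next iterate has the same form, with $1+t'=(1-\eta)(1+t)+\eta/(1+t)$. Hence $d_{k+1}/d_k\to|1-2\eta|$ as $t\to0$. This exceeds $1-0.6\eta$ when $\eta>10/13$.

\medskip
\noindent\textbf{Initialization.}
Let $n_1=n_2=rl$ and $\Xs=\cH\bx$, where $x_a=1$ if $r$ divides $a$ and $x_a=0$ otherwise. Up to permutations, $\Xs$ is a direct sum of $r$ all-ones blocks of order $l$, so $\mu=\kappa=1$, $c_s<2$ and $\sig_r=l$. If the symmetric matrix $\BM_0$ is nonnegative with row sums at most $(1-\beta)l$, then $\|\BL_0\BR_0^*\|_2\le\|\BM_0\|_2\le(1-\beta)l$. Comparing Frobenius norms gives
\begin{equation}\label{eq:lower}
\|\BL_0\BR_0^*-\Xs\|_\fro\ge\beta\sqrt r\,\sig_r .
\end{equation}
Take $m=n$ and let $l\to\infty$. By the bounded differences inequality, the following statements about counts and row sums hold with probability tending to $1$.
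\begin{enumerate}[(a)]
\item Fix a large integer $b$ and let $r=b^2$ and $\alpha=2/(br)$. Put very large outliers at the multiples of $br$. Under full or partial observation, Assumption~\ref{amp:sparsity} holds and \eqref{eq:init} deletes these antidiagonals. So $\beta=1/b-o(1)$, and the initial error is at least $(1-o(1))\sig_r$, although $\alpha c_s\mu r\kappa^2\le4/b$. Thus $\alpha\lesssim1/N$ alone does not place the initial point in the basin, and \eqref{eq:recovery} fails at $K=0$.
\item Let $r=1$, with no outliers. Let $\alpha=2\PP(\zeta\ge h)$, where $\zeta$ is Poisson with mean $1$ and $h>300$ is an integer. Then \eqref{eq:init} deletes every index drawn at least $h$ times, so \eqref{eq:lower} holds with $\beta=h\alpha/2-o(1)$. Without the factor $w$, Theorem~\ref{thm:init} would apply with $\varepsilon_0=100\alpha$. Proposition~\ref{prop:dist} would then bound the error by $150\alpha\sig_r$, a contradiction.
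\end{enumerate}

\section{Proofs}
In the notation \eqref{eq:coords} we have $\BL\BR^*=\BU\Sig\BV^*$ for every $\BQ$, and therefore
\begin{equation}\label{eq:Delta}
\BDelta:=\BL\BR^*-\Xs=\BA\BV^*+\Us\BB^*=\BA\Vs^*+\BU\BB^* .
\end{equation}

\subsection{Technical lemmas}
The first two lemmas concern the distance, and the last two concern the data.

\begin{lemma}[Alignment]\label{lem:align}
Let $\dist(\BL,\BR)\le\varepsilon_0\sig_r$ with $\varepsilon_0<1$. Then some $\BQ$ attains the distance, and for this $\BQ$,
\[
\|\BU-\Us\|_2\le\varepsilon_0,\qquad\|\BV-\Vs\|_2\le\varepsilon_0,\qquad\BU^*\BA=\BB^*\BV .
\]
In particular, the singular values of $\BU$ and $\BV$ lie in $[1-\varepsilon_0,1+\varepsilon_0]$.
\end{lemma}
\begin{proof}
We always have $\|\BU-\Us\|_2\le\|\BA\|_\fro/\sig_r$ and $\|\BV-\Vs\|_2\le\|\BB\|_\fro/\sig_r$. Both bounds are below $1$ for some $\BQ$, so $\BL$ and $\BR$ have full column rank. Hence $\|(\BA,\BB)\|_\fro\to\infty$ as $\|\BQ\|_2+\|\BQ^{-1}\|_2\to\infty$. A minimizer therefore exists, and it satisfies the two inequalities. Replacing it by $\BQ(\BI+t\Sig^{-1/2}\BZ\Sig^{-1/2})$, with $t$ real, changes $(\BA,\BB)$ by $t(\BU\BZ,-\BV\BZ^*)+\cO(t^2)$. Stationarity gives $\mathrm{Re}\langle\BZ,\BU^*\BA-\BB^*\BV\rangle=0$ for all $\BZ\in\CC^{r\times r}$.
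\end{proof}

\begin{lemma}[Projection]\label{lem:proj}
Let $d=\dist(\BL,\BR)\le\varepsilon_0\sig_r$ with $\varepsilon_0<1$, and let $c\ge1+\varepsilon_0$. Then $\cP_C(\BL,\BR)\in\cE(d,C)$.
\end{lemma}
\begin{proof}
The rows and columns of $\bm\Lambda_1\BL\BR^*\bm\Lambda_2$ have norm at most $C$ by construction. Keep the $\BQ$ of Lemma~\ref{lem:align}, and let $\bu$ and $\bu_\star$ be the $i$-th rows of $\BU\Sig$ and $\Us\Sig$. If the projection multiplies $\bu$ by $t_i<1$, then
\[
(1+\varepsilon_0)\|\bu_\star\|_2\le C=t_i\|\bu\BV^*\|_2\le(1+\varepsilon_0)t_i\|\bu\|_2 .
\]
So on $[t_i,1]$ the derivative of $t\mapsto\|t\bu-\bu_\star\|_2^2$ is at least $2\|\bu\|_2(t\|\bu\|_2-\|\bu_\star\|_2)\ge0$. Thus no row of $\BA$ becomes longer. The same holds for $\BB$.
\end{proof}

\begin{lemma}[Thresholding]\label{lem:trim}
If $\bu,\bo\in\CC^n$ and $\|\bo\|_0\le q\le n$, then $\|(\cI-\Gamma_q)(\bu+\bo)-\bu\|_1\le3\|\bu\|_{(q)}$.
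\end{lemma}
\begin{proof}
Let $S$ be the support of $\bo$ and $T$ the set of $q$ positions selected by $\Gamma_q$. The vector to be bounded equals $-\bu$ on $T$, equals $\bo$ on $S\setminus T$, and vanishes elsewhere. Since $|S\setminus T|\le|T\setminus S|$ and $T$ holds the largest entries of $\bu+\bo$,
\[
\|(\bu+\bo)_{S\setminus T}\|_1\le\|(\bu+\bo)_{T\setminus S}\|_1=\|\bu_{T\setminus S}\|_1 .
\]
The norm in question is therefore at most $\|\bu_T\|_1+\|\bu_{S\setminus T}\|_1+\|\bu_{T\setminus S}\|_1$.
\end{proof}

\begin{remark}\label{rem:separate}
One may prefer to keep the $m$ draws separate, so that Assumption~\ref{amp:sparsity} counts corrupted draws and $\Gamma_q$ acts on the list of $m$ values. In that case apply Lemma~\ref{lem:trim} in $\CC^m$ to $\bu=(v_{a_j})_j$, and then add up the entries with equal index. The $\ell_1$ error is at most $3\min\{\|\Pi_\Omega\bv\|_{(q)},\,q\|\bv\|_\infty\}$. All the proofs below then apply unchanged, with $w$ replaced by $1$.
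\end{remark}

\begin{lemma}[Sampling]\label{lem:sample}
Fix a linear map $\cT$ from $\CC^n$ to a Hilbert space and a vector $\bv\in\CC^n$ such that
\[
\max_a\|\cT\be_a\|\le\rho,\qquad\|\bv\|_2\le\delta,\qquad\|\bv\|_\infty\le\rho\delta .
\]
Let $\theta=\rho/\sqrt p>0$, $0\le q\le n$ and $0<t\le4$. Under Assumption~\ref{amp:sampling}, with probability at least $1-\exp(-t^2/(64\theta^2))$, all $\bo$ with $\|\bo\|_0\le q$ satisfy
\[
\Big\|\cT\Big(\frac1p(\cI-\Gamma_q)(\Pi_\Omega\bv+\bo)-\bv\Big)\Big\|\le\big(\theta+3\theta\sqrt{2q}+t\big)\delta .
\]
\end{lemma}
\begin{proof}
Since $\|\cT\by\|\le\rho\|\by\|_1$, Lemma~\ref{lem:trim} bounds the left side, for every such $\bo$, by
\[
F=\Phi(\Pi_\Omega\bv),\qquad\text{where}\quad\Phi(\by)=\|\cT(\by/p-\bv)\|+\frac{3\rho}{p}\|\by\|_{(q)} .
\]
If $\delta=0$ then $F=0$, so by homogeneity we take $\delta=1$.

The vector $\Pi_\Omega\bv$ is the sum of the $m$ independent vectors $\bm\xi_j=v_{a_j}\be_{a_j}$, which satisfy $\EE\bm\xi_j=\bv/n$ and $\EE|v_{a_j}|^2\le1/n$. Adding variances gives
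\[
\EE\|\cT(\Pi_\Omega\bv/p-\bv)\|^2\le\frac{m\rho^2}{p^2n}=\theta^2,\qquad\EE\|\Pi_\Omega\bv\|_2^2\le p^2+p\le2p .
\]
With $\|\by\|_{(q)}\le\sqrt q\|\by\|_2$ we obtain $\EE F\le\theta+3\theta\sqrt{2q}$.

It remains to bound $F-\EE F=\sum_jD_j$, where $D_j=(\EE_j-\EE_{j-1})F$ and $\EE_j$ is expectation given $a_1,\dots,a_j$. Put $Y_j=F-\Phi(\Pi_\Omega\bv-\bm\xi_j)$. The subtracted term does not involve $a_j$, so $D_j=(\EE_j-\EE_{j-1})Y_j$. The triangle inequality gives $|Y_j|\le4\rho|v_{a_j}|/p\le4\theta^2$. Hence
\[
|D_j|\le8\theta^2,\qquad\EE_{j-1}D_j^2\le\EE_{j-1}Y_j^2\le16\theta^2/m .
\]
Take $\lambda=t/(32\theta^2)$, so that $|\lambda D_j|\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\EE_{j-1}e^{\lambda D_j}\le e^{16\lambda^2\theta^2/m}$. Markov's inequality now yields
\[
\PP(F-\EE F\ge t)\le e^{16\lambda^2\theta^2-\lambda t}=e^{-t^2/(64\theta^2)} .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dist}}\label{sec:proofdist}
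\begin{proof}
Take $\BQ$ from Lemma~\ref{lem:align} and average the two expressions in \eqref{eq:Delta}. This gives
\[
\|\BDelta\|_\fro\le(1+\varepsilon_0/2)(\|\BA\|_\fro+\|\BB\|_\fro)\le\sqrt2(1+\varepsilon_0/2)d_k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:init} (initialization)}\label{sec:proofinit}
This is the only proof that quotes an outside result, the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp}. Let $\BZ_j$ be independent, mean-zero $n_1\times n_2$ matrices with $\|\BZ_j\|_2\le b$. If $\sum_j\EE\BZ_j\BZ_j^*$ and $\sum_j\EE\BZ_j^*\BZ_j$ both have spectral norm at most $\tau^2$, then for $t\ge0$,
\[
\PP\Big(\Big\|\sum_j\BZ_j\Big\|_2\ge t\Big)\le(n_1+n_2)\exp\Big(-\frac{t^2/2}{\tau^2+bt/3}\Big).
\]

\begin{proof}
Put $\nu=c_s\mu r$, $\delta=\varepsilon_0\sig_r/\sqrt r$ and $\bx=\cW\bz_\star$. Every entry of $\bx$ occurs in the first row or the last column of $\Xs=\cH\bx$. So incoherence gives
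\[
\|\bx\|_\infty\le\nu\sig_1/n,\qquad\|\bx\|_2^2\le2\nu(\sig_1)^2/n .
\]
As $\|\cH\be_a\|_2=1$ for all $a$, Lemma~\ref{lem:trim} with $q=\lfloor\alpha m\rfloor$ yields
\[
\Big\|\BM_0-\frac1p\cH\Pi_\Omega\bx\Big\|_2\le\frac3p\|\Pi_\Omega\bx\|_{(q)}\le3w\alpha\nu\sig_1\le0.06\delta .
\]
Next, $\frac1p\cH\Pi_\Omega\bx-\Xs$ vanishes under full observation. Otherwise it is the sum of the centered matrices $\BZ_j=\frac1px_{a_j}\cH\be_{a_j}-\Xs/m$, for which we may take $b=2\nu\sig_1/m$ and $\tau^2=2\nu(\sig_1)^2/m$. Its norm exceeds $t=0.04\delta$ with probability at most
\[
(n+1)\exp\Big(-\frac{mt^2}{6\nu(\sig_1)^2}\Big)\le2n^{-2}.
\]

Outside this event, $\|\BM_0-\Xs\|_2\le0.1\delta$. Let $(\BL,\BR)$ be the initial pair before projection. Since $\BL\BR^*$ is a best rank-$r$ approximation of $\BM_0$, we have $\|\BDelta\|_2\le0.2\delta$ and $\|\BDelta\|_\fro\le\sqrt{2r}\|\BDelta\|_2\le0.3\varepsilon_0\sig_r$.

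Choose $\BQ=\BR^*\Vs\Sig^{-1/2}$. The singular values of $\BU=\Us+\BDelta\Vs\Sig^{-1}$ are at least $0.8$, so $\BQ$ is invertible. Moreover $\BA=\BDelta\Vs$, and \eqref{eq:Delta} gives $\BU\BB^*=\BDelta(\BI-\Vs\Vs^*)$. Hence $\|(\BA,\BB)\|_\fro\le\|\BDelta\|_\fro/0.8\le\varepsilon_0\sig_r$, and Lemma~\ref{lem:proj} finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:full} and~\ref{thm:main} (local convergence)}\label{sec:prooflocal}
\begin{proof}
Apply Lemma~\ref{lem:align} to $(\BL_k,\BR_k)$ with $\varepsilon_0=0.01$, and keep this $\BQ$ throughout. Define
\[
\bv=\cG^*\BDelta,\qquad\widehat\BU=\BU(\BU^*\BU)^{-1},\qquad\widehat\BV=\BV(\BV^*\BV)^{-1},\qquad\cT\by=\big((\cG\by)\widehat\BV,\ \widehat\BU^*(\cG\by)\big).
\]
None of these depends on $\Omega$. Since $\bv=\bz_{k+1}-\bz_\star$ and $\cG\cG^*\Xs=\Xs$, we have
\[
\bg_k=\frac1p(\cI-\Gamma_{q_k})(\Pi_\Omega\bv-\Pi_\Omega\bs_\star),\qquad\bm E_k=\BDelta+\cG(\bg_k-\bv).
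\]
Also $\BR_k(\BR_k^*\BR_k)^{-1}\BQ\Sig^{1/2}=\widehat\BV$ and $\BL_k(\BL_k^*\BL_k)^{-1}\BQ^{-*}\Sig^{1/2}=\widehat\BU$. So before projection, the update \eqref{eq:update} changes $(\BA,\BB)$ into $(\BA-\eta\bm E_k\widehat\BV,\ \BB-\eta\bm E_k^*\widehat\BU)$. The distance $\widetilde d$ of the unprojected pair therefore satisfies
\begin{equation}\label{eq:split}
\widetilde d\le\big\|(\BA-\eta\BDelta\widehat\BV,\ \BB-\eta\BDelta^*\widehat\BU)\big\|_\fro+\eta\|\cT(\bg_k-\bv)\|_\fro .
\end{equation}
We bound the first term by $(1-0.63\eta)d_k$ and the second by $0.03\eta d_k$.

\medskip
\noindent\textbf{The clean step.}
By \eqref{eq:Delta} and the identity $\BB^*\BV=\BU^*\BA$,
\[
\BA-\eta\BDelta\widehat\BV=\big((1-\eta)\BI-\eta\Us\Us^*\big)\BA-\eta\Us\big[\BU^*\BA(\BV^*\BV)^{-1}-\Us^*\BA\big].
\]
The Hermitian matrix multiplying $\BA$ has its eigenvalues in $\{1-\eta,1-2\eta\}$. Both numbers are at most $1-2\eta/3$ in modulus when $\eta\le3/4$. Since $\|\BU-\Us\|_2\le0.01$ and $\|(\BV^*\BV)^{-1}-\BI\|_2\le0.99^{-2}-1$, the bracket has Frobenius norm at most $(1.01\cdot0.99^{-2}-1)\|\BA\|_\fro\le0.031\|\BA\|_\fro$. Thus
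\[
\|\BA-\eta\BDelta\widehat\BV\|_\fro\le(1-0.63\eta)\|\BA\|_\fro .
\]
Exchanging the two factors gives $\|\BB-\eta\BDelta^*\widehat\BU\|_\fro\le(1-0.63\eta)\|\BB\|_\fro$, and the first bound follows.

\medskip
\noindent\textbf{The error term.}
Put $\rho=1.5C/\sig_r=1.5\sqrt{N/n}$. From $\BU=\BL_k\BR_k^*\widehat\BV\Sig^{-1}$ we get $\|\BU\|_{2,\infty}\le C/(0.99\sig_r)$, and then $\|\widehat\BU\|_{2,\infty}\le C/(0.99^3\sig_r)$. The same bounds hold for $\BV$ and $\widehat\BV$. So all rows of $\Us$, $\BV$, $\widehat\BU$ and $\widehat\BV$ have norm at most $\rho/\sqrt2$.

The matrix $\bm H_a=\cG\be_a$ has $\varsigma_a$ nonzero entries. They equal $\varsigma_a^{-1/2}$ and lie in distinct rows and columns. Hence, for any $\BM$ of suitable size,
\begin{equation}\label{eq:hankel}
\|\bm H_a\BM\|_\fro\le\|\BM\|_{2,\infty}\qquad\text{and}\qquad\|\BM^*\bm H_a\|_\fro\le\|\BM\|_{2,\infty}.
\end{equation}
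Apply this to $\cT\be_a$ and to $v_a=\langle\bm H_a,\BDelta\rangle=\langle\bm H_a\BV,\BA\rangle+\langle\Us^*\bm H_a,\BB^*\rangle$. Together with Proposition~\ref{prop:dist}, it gives
\[
\|\cT\be_a\|_\fro\le\rho,\qquad\|\bv\|_\infty\le\rho d_k,\qquad\|\bv\|_2\le\|\BDelta\|_\fro\le1.5d_k .
\]
Note also that $\|\Pi_\Omega\bs_\star\|_0\le q_k\le2\alpha m$.

Under full observation, Lemma~\ref{lem:trim} gives
\[
\|\cT(\bg_k-\bv)\|_\fro\le3\rho q_k\|\bv\|_\infty\le13.5\alpha Nd_k\le0.03d_k .
\]
Under partial observation, use Lemma~\ref{lem:sample} with $q=q_k$, $\delta=1.5d_k$ and $t=0.01$. Here $\theta=1.5\sqrt{N/m}$, and the hypotheses on $m$ and $\alpha$ give
\[
\theta\le0.001,\qquad3\theta\sqrt{2q_k}\le9\sqrt{\alpha N}\le0.009,\qquad t^2/(64\theta^2)\ge2\log n .
\]
So $\|\cT(\bg_k-\bv)\|_\fro\le0.02\delta=0.03d_k$ with probability at least $1-n^{-2}$.

In both cases \eqref{eq:split} yields $\widetilde d\le(1-0.6\eta)d_k$, and Lemma~\ref{lem:proj} turns this into \eqref{eq:contract}.
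\end{proof}

\section{Conclusion}
The local convergence of HSNLD rests on two facts. With complete and clean data, the aligned error is multiplied by a matrix with eigenvalues $1-\eta$ and $1-2\eta$, up to a small remainder. Missing entries and outliers add one term, which passes through a linear map with short columns. Together these give the main theorem of \cite{CHLY} with $\cO(c_s\mu r\kappa^2\log n)$ samples per iteration. As in \cite{CHLY}, the recovery guarantee under partial observation uses fresh samples. We have not determined whether HSNLD still converges from its spectral initialization, after a longer transient, under the condition $\alpha\lesssim1/(c_s\mu r\kappa^2)$ alone.

\begin{thebibliography}{99}

\bibitem{HSGD}
H.~Cai, J.-F.~Cai, and J.~You.
Structured gradient descent for fast robust low-rank Hankel matrix completion.
\emph{SIAM J. Sci. Comput.}, 45(3):A1172--A1198, 2023.

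\bibitem{CHLY}
H.~Cai, L.~Huang, X.~Lu, and J.~You.
Accelerating ill-conditioned Hankel matrix recovery via structured Newton-like descent.
\emph{Inverse Problems}, 41(7):075015, 2025. Statements are quoted from arXiv:2406.07409.

\bibitem{Dyn}
H.~Cai, L.~Huang, T.~Wang, and J.~You.
Robust spectral recovery for dynamical sampling.
arXiv:2604.09477, 2026.

\bibitem{CWW18}
J.-F.~Cai, T.~Wang, and K.~Wei.
Spectral compressed sensing via projected gradient descent.
\emph{SIAM J. Optim.}, 28(3):2625--2653, 2018.

\bibitem{CWW19}
J.-F.~Cai, T.~Wang, and K.~Wei.
Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion.
\emph{Appl. Comput. Harmon. Anal.}, 46(1):94--121, 2019.

\bibitem{ChenChi}
Y.~Chen and Y.~Chi.
Robust spectral compressed sensing via structured matrix completion.
\emph{IEEE Trans. Inf. Theory}, 60(10):6576--6601, 2014.

\bibitem{Jacobi}
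Fast spectrally sparse signal reconstruction via Jacobi-preconditioned gradient descent.
\emph{ICML}, 2026. \url{https://icml.cc/virtual/2026/spotlight/84718}.

\bibitem{Foucart}
S.~Foucart.
Hard thresholding pursuit: an algorithm for compressive sensing.
\emph{SIAM J. Numer. Anal.}, 49(6):2543--2563, 2011.

\bibitem{Gross}
D.~Gross.
Recovering low-rank matrices from few coefficients in any basis.
\emph{IEEE Trans. Inf. Theory}, 57(3):1548--1566, 2011.

\bibitem{LZWC}
J.~Li, X.~Zhang, S.~Wu, and W.~Cui.
Fast and provable Hankel tensor completion for multi-measurement spectral compressed sensing.
arXiv:2507.04847, 2025.

\bibitem{LLC}
L.~Liu, T.~Li, and C.~Caramanis.
High dimensional robust $M$-estimation: arbitrary corruption and heavy tails.
arXiv:1901.08237, 2019.

\bibitem{PSBR}
A.~Prasad, A.~S.~Suggala, S.~Balakrishnan, and P.~Ravikumar.
Robust estimation via robust gradient estimation.
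\emph{J. R. Stat. Soc. Ser. B}, 82(3):601--627, 2020.

\bibitem{TMC}
T.~Tong, C.~Ma, and Y.~Chi.
Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent.
\emph{J. Mach. Learn. Res.}, 22(150):1--63, 2021.

\bibitem{Tropp}
J.~A.~Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem{XLL}
H.~Xu, S.~Li, and J.~Lin.
Nonconvex deterministic matrix completion by projected gradient descent methods.
arXiv:2401.06592, 2024.

\bibitem{Yurinskii}
V.~V.~Yurinskii.
Exponential bounds for large deviations.
\emph{Theory Probab. Appl.}, 19(1):154--155, 1974.

\bibitem{ZhangWang}
S.~Zhang and M.~Wang.
Correction of corrupted columns through fast robust Hankel matrix completion.
\emph{IEEE Trans. Signal Process.}, 67(10):2580--2594, 2019.

\end{thebibliography}

\end{document}
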